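# The least gain of a minimum-time feedback for single-input linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-time control of a discrete-time linear system need not be bang-bang, and it can be generated by a continuous state feedback. This paper asks how small the gain, that is the Lipschitz constant, of such a feedback can be. We treat systems $x(t+1)=Ax(t)+bu(t)$ of order $n\ge2$, with $A$ invertible and a scalar input $|u|\le1$. When any $n$ of the vectors $A^kb$ are independent, we give an exact formula for the least gain on the set of states that can be brought to zero in $N$ steps. For almost every $A$, and every $b$ with $(A,b)$ controllable, the least gain is $N^{r+o(1)}$, where $r$ is the number of pairs of nonreal eigenvalues of $A$. It is bounded if $r=0$. Hence almost every such system has a globally Lipschitz minimum-time feedback if and only if its spectrum is real.

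## 1 Introduction

Bringing a linear system to rest as fast as a bounded input permits is a classical control problem. In continuous time the solution is bang-bang [1], so the optimal feedback jumps across a switching surface. The discrete-time case is different. Desoer and Wing [6] constructed a saturated piecewise affine time-optimal law for single-input systems, and further constructions appear in [10, 13]. Gao [9] gave a closed form for the double integrator and stressed that it is not bang-bang. Bako, Chen and Lecoeuche [2] observe the same behavior in controls computed by convex optimization, and they propose to use the first computed input as a feedback. They also note that time-optimal controls, when not unique, form an infinite convex set.

One may hope to use this freedom to make the feedback insensitive to errors in the measured state. Sensitivity is measured by the Lipschitz constant. That constant has been studied for a *given* predictive controller, with methods for computing it [5, 8] and hardness results [12]. We have not found a study of its minimum over *all* time-optimal laws, or of the growth of that minimum with the horizon. The closest qualitative results concern continuous time. There the number of switchings is bounded for a real spectrum [1], and generically grows at least linearly for a purely imaginary one [4].

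**Contributions.** For single-input systems satisfying a general position condition, we find the least gain exactly. It is attained by what is essentially the law of [6]. The new point is that no other time-optimal law does better.

We then determine the growth of the least gain for almost every system. Each oscillatory mode, however well damped, costs one power of the horizon. The proof rests on matching Diophantine estimates for polynomials with few monomials. As a consequence we obtain the best modulus of continuity for almost every system whose modes are all unstable.

**Outline.** Section 2 states the problem. Section 3 proves the formula and the growth law. Section 4 treats examples, including the two systems of [2], and Section 5 concludes.

## 2 The minimum-time feedback problem

Consider the system

$$x(t+1)=Ax(t)+bu(t),\qquad |u(t)|\le1, \tag{1}$$

with $x(t)\in\mathbb R^n$, $n\ge2$ and $A$ invertible. Norms are Euclidean. Put $g_k=-A^{-k}b$ for $k\in\mathbb Z$. The states that can be driven to zero in $N$ steps form the set

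$$\mathcal C_N=\Big\{\sum_{k=1}^N u_kg_k:\ |u_k|\le1\Big\},$$

where $u_k$ stands for the input $u(k-1)$. Let $\mathcal C_\infty=\bigcup_N\mathcal C_N$, and let $T^*(x)$ be the least $N$ with $x\in\mathcal C_N$.

A *minimum-time feedback* on $\mathcal C_N$ is a map $\mu:\mathcal C_N\to[-1,1]$ whose closed loop, started at any $x\in\mathcal C_N$, reaches zero at time $T^*(x)$ and stays there. Equivalently, for $1\le M\le N$ and $x\in\mathcal C_M$,

$$\mu(x)=u_1\ \text{ for some representation }\ x=\sum_{k=1}^M u_kg_k,\quad |u_k|\le1. \tag{2}$$

**Problem 1.** *Find the least Lipschitz constant $\Gamma_N$ of a minimum-time feedback on $\mathcal C_N$, and its behavior as $N\to\infty$.*

We say that (1) is in *general position* if any $n$ of the vectors $g_k$, with distinct indices, are independent. In that case, for $S\subset\{2,3,\dots\}$ with $|S|=n-1$, let $\nu_S$ be the linear functional with $\nu_S(g_1)=1$ and $\nu_S(g_k)=0$ for $k\in S$. Its norm is the reciprocal of the distance from $g_1$ to $\operatorname{span}\{g_k:k\in S\}$. For $N\ge n$ define

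$$d_N=\min_{S\subset\{2,\dots,N\},\ |S|=n-1}\operatorname{dist}\big(g_1,\operatorname{span}\{g_k:k\in S\}\big). \tag{3}$$

We will use one elementary fact. If a linear functional $p$ attains its maximum over $\mathcal C_M$ at $x$, then every representation (2) of $x$ has $u_k=\operatorname{sign}p(g_k)$ whenever $p(g_k)\ne0$.

## 3 The least gain

### 3.1 An exact formula

**Theorem 1.** *If (1) is in general position, then $\Gamma_N=1/d_N$ for every $N\ge n$. A single minimum-time feedback $\mu^\circ$ on $\mathcal C_\infty$ attains all these values.*

*Proof.* *Construction.* On $\mathcal C_n$ the representation is unique, and we set $\mu^\circ=u_1$. For $M>n$ and $x\in\mathcal C_M$, let $t_M(x)$ be the number $t$ of least modulus with $x-tg_M\in\mathcal C_{M-1}$. Set

$$\mu^\circ(x)=\mu^\circ\big(x-t_M(x)g_M\big).$$

The admissible $t$ form an interval whose endpoints are a maximum and a minimum of finitely many affine functions of $x$. So $t_M$ is continuous, and it vanishes on $\mathcal C_{M-1}$. The recursion gives a representation $x=\sum u_k(x)g_k$ with $u_k(x)=0$ for $k>T^*(x)$. Thus $\mu^\circ=u_1$ is a minimum-time feedback, continuous on each $\mathcal C_N$.

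If $M=T^*(x)>n$, then $x-t_M(x)g_M$ lies on the boundary of $\mathcal C_{M-1}$. A supporting functional vanishes on at most $n-1$ of the $g_k$. Hence, for every $x$, at most $n$ coefficients $u_k(x)$ lie outside $\{-1,0,1\}$.

It follows that at each point of $\mathcal C_N$ the function $\mu^\circ$ agrees with one of finitely many affine functions. Their linear parts are $0$ or $\nu_S$ with $S\subset\{2,\dots,N\}$. Since $\mu^\circ$ is continuous and $\mathcal C_N$ is convex, its Lipschitz constant is at most $1/d_N$.

*Lower bound.* Let $\mu$ be any minimum-time feedback on $\mathcal C_N$. Let $S$ attain (3), and put $M=\max S$ and $S'=S\setminus\{M\}$. For $k\in I:=\{1,\dots,M\}\setminus S$ let $\sigma_k=\operatorname{sign}\nu_S(g_k)$. These signs are nonzero, and $\sigma_1=1$.

Let $\sum_{k\in S}t_kg_k$ be the orthogonal projection of $g_1$ on the span of the $g_k$, $k\in S$. For $0<\epsilon\le1$ with $\epsilon\max|t_k|\le1$, define

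$$\bar x=\sum_{k\in I}\sigma_kg_k,\qquad x_\epsilon=\bar x-\epsilon g_1,\qquad x'_\epsilon=\bar x-\epsilon\sum_{k\in S}t_kg_k. \tag{4}$$

Then $\|x_\epsilon-x'_\epsilon\|=\epsilon d_N$. The point $x'_\epsilon$ maximizes $\nu_S$ over $\mathcal C_M$, so $\mu(x'_\epsilon)=1$. It remains to show that $\mu(x_\epsilon)=1-\epsilon$.

Let $\Pi$ be the orthogonal projection onto the plane orthogonal to the $g_k$, $k\in S'$. The vectors $y_k=\sigma_k\Pi g_k$, $k\in I$, lie in an open half-plane bounded by the line $\mathbb R\,\Pi g_M$. Measure their angles $\phi_k\in(0,\pi)$ from one half of this line, chosen so that $\phi_1\le\pi/2$. Then $d_N=\|y_1\|\sin\phi_1$.

For $k\ne1$, the set $S'\cup\{k\}$ competes in (3) with the value $\|y_1\|\,|\sin(\phi_k-\phi_1)|$. Minimality of $S$ forces $\phi_k>\phi_1$. So all $y_k$ with $k\neq1$ lie strictly on one side of $\mathbb Ry_1$.

Now $x_\epsilon\in\mathcal C_{M-1}$, and any representation of it with $M-1$ terms gives

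$$\sum_{k\in I}(1-\sigma_ku_k)\,y_k=\epsilon y_1.$$

The coefficients are nonnegative, so those with $k\ne1$ vanish, and $u_1=1-\epsilon$. By (2), $\mu(x_\epsilon)=1-\epsilon$. □

**Remark 1.** The lower bound uses only the first input. It applies to any method that returns a time-optimal control from every state of $\mathcal C_N$. In particular it applies to the weighted sum-of-norms method of [2] whenever that method is exact on $\mathcal C_N$, whatever the weights.

### 3.2 Growth with the horizon

**Theorem 2.** *For Lebesgue-almost every $A\in\mathbb R^{n\times n}$, and every $b$ with $(A,b)$ controllable, the system (1) is in general position and*

$$\lim_{N\to\infty}\frac{\log\Gamma_N}{\log N}=r,$$

*where $r$ is the number of pairs of nonreal eigenvalues of $A$. If $r=0$, then $\sup_N\Gamma_N<\infty$.*

The proof needs three lemmas. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}$, in order of nondecreasing modulus. Define

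$$\delta_N=\min_P\ \max_i|P(\lambda_i)|,$$

over real polynomials $P$ with $P(0)=1$, degree less than $N$, and at most $n$ monomials.

We use the moduli, and the arguments $\alpha\in(0,\pi)$ of the conjugate pairs, as coordinates on spectra. Where the eigenvalues are simple, the map from $A$ to these coordinates is a submersion, so null sets pull back to null sets. We may therefore work in one compact coordinate box on which equal moduli occur only within conjugate pairs. Fix $c_0>0$ such that, on this box, $|\lambda_i|<|\lambda_j|$ implies $|\lambda_i|\le e^{-c_0}|\lambda_j|$. Positive constants $c,C$ may depend on the spectrum and may change from line to line.

Let $Z=(z_1,\dots,z_m)$ be a subsequence of $(\lambda_1,\dots,\lambda_n)$, and let $0\le k_1<\dots<k_m$ be integers. Put

$$V(Z;k)=\det\big(z_i^{k_l}\big)_{i,l},\qquad W(Z;k)=\prod_i|z_i|^{k_i}.$$

By the rearrangement inequality, each term in the Leibniz expansion of $V$ has modulus at most $W$. The ratio $|V|/W$ is unchanged when all exponents are shifted by the same amount.

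**Lemma 1.** *There is $\beta=\beta(n)$ such that, for almost every spectrum and all $Z$ and $k$,*

$$|V(Z;k)|\ge c\,(1+k_m-k_1)^{-\beta}\,W(Z;k).$$

*Proof.* We use induction on $m$. A single point is trivial. For a conjugate pair, $|V|/W=2|\sin((k_2-k_1)\alpha)|$, which is at least $c(k_2-k_1)^{-2}$ for almost every $\alpha$.

Otherwise let $Z_0$ consist of the one or two points of least modulus $\rho$. Expand $V$ along these rows. Let $V_0$ be the term that gives them the smallest exponents. It is a product of two determinants covered by the induction. As a function of $s=\log\rho$,

$$f(s):=\operatorname{Re}(V/V_0)=1+\sum_{l=1}^pa_le^{\kappa_ls},$$

where $p\le n^2$ and the $\kappa_l$ are distinct positive integers.

Since $\prod_l(1-\kappa_l^{-1}\partial_s)f=1$, at every $s$ we have $|f^{(j)}(s)|\ge2^{-p}$ for some $0\le j\le p$. For $j\ge1$, the set where this holds consists of at most $2p+1$ intervals, by Descartes' rule. On an interval where $|f^{(j)}|\ge a$, the set $\{|f|\le\eta\}$ has measure at most $C_j(\eta/a)^{1/j}$ [3]. Hence, for small $\eta$, the set $\{|V/V_0|\le\eta\}$ has measure $O(\eta^{1/n^2})$, uniformly in $k$.

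Take $k_1=0$ and $\eta=(1+k_m)^{-n^2(n+1)}$. These measures are summable over $k$, and $V\neq0$ almost everywhere. The Borel–Cantelli lemma completes the induction. □

By Cramer's rule, Lemma 1 has the following consequence for $D\ge1$.

**(I)** *If a polynomial has degree at most $D$ and at most $m$ monomials, then its coefficients are at most $e^{CD}$ times its largest modulus on any $m$ of the $\lambda_i$.*

**Lemma 2.** *For almost every spectrum, $\delta_N\ge N^{-r-o(1)}$. If $r=0$, then $\inf_N\delta_N>0$.*

*Proof.* Fix $0=k_1<\dots<k_n<N$, and let $V,W$ refer to the whole spectrum. Let $V_i$ be the minor without row $i$ and column 1, and put $\Lambda(k)=\max_i|V_i/V|$. Cramer's rule for the constant coefficient of $P$ gives

$$1/\delta_N\le n\max_k\Lambda(k).$$

Up to sign, $V_i$ is a partial sum of the Leibniz expansion of $V$. So $\Lambda\le n!\,W/|V|$.

Put $\gamma_j=k_{j+1}-k_j$. Call $j$ *radial* if $|\lambda_j|<|\lambda_{j+1}|$, and *angular* otherwise. There are $r$ angular indices. The Leibniz term that matches column $l$ with row $\pi(l)$ has modulus $\prod_j\big(\prod_{l>j}|\lambda_{\pi(l)}|\big)^{\gamma_j}$. This gives the following rule.

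**(S)** *A term has modulus at most $e^{-c_0\gamma_j}W$ unless its first $j$ columns are matched with eigenvalues of moduli $|\lambda_1|,\dots,|\lambda_j|$, in some order.*

Suppose first that $r=0$. Any sequence of exponent vectors has a subsequence along which each $\gamma_j$ is constant or tends to infinity. By (S), $|V|/W$ then converges to a product of fixed normalized block determinants. These are nonzero by Lemma 1. So $|V|/W$ is bounded below, and $\Lambda$ is bounded.

For general $r$ we prove $\max_k\Lambda\le N^{r+o(1)}$ by induction on $n$, the case $n=1$ being trivial. Write $\ell=\log N$, fix $\varepsilon>0$, and let $N$ be large.

*Step 1: large radial gaps.* Let $K=(2\beta+1)/c_0$, and suppose that $\gamma_j>K\ell$ for a radial $j$. Let $V'$ and $V''$ be the determinants of the diagonal blocks of sizes $j$ and $n-j$. By (S),

$$V=V'V''+O(N^{-2\beta-1}W),\qquad V_i=V_i'V''+O(N^{-2\beta-1}W),$$

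where $V_i'=0$ for $i>j$. Lemma 1 gives $|V'V''|\ge cN^{-2\beta}W$. So $\Lambda\le2\Lambda'+1$, where $\Lambda'$ belongs to $\lambda_1,\dots,\lambda_j$, and the induction applies. From now on, all radial gaps are at most $K\ell$.

*Step 2: reduction to one phase.* Let $j$ be the first index with $\gamma_j>(\ell+k_j)^{\beta+2}$. If there is none, then $k_n\le\ell^C$, and Lemma 1 bounds $\Lambda$ by a power of $\ell$. Otherwise $j$ is angular and $k_j\le\ell^C$. Write $\lambda=\rho e^{\mathrm i\alpha}$ and $\bar\lambda$ for $\lambda_j$ and $\lambda_{j+1}$. Set

$$X(z)=V(\lambda_1,\dots,\lambda_{j-1},z;\,k_1,\dots,k_j),$$
$$Y(z)=V(z,\lambda_{j+2},\dots,\lambda_n;\,k_{j+1},\dots,k_n).$$

After multiplication by fixed powers of $\mathrm i$, these polynomials are real. Their coefficients do not depend on $\alpha$.

Let $\Phi=\arg\big(Y(\lambda)/X(\lambda)\big)$, and factor $W=W'W''$ according to the two blocks. By (S),

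$$|V|=2|X(\lambda)Y(\lambda)|\,|\sin\Phi|+O(e^{-c_0\ell^2}W),$$
$$|V_i|\le CW'|Y(\lambda)|+O(e^{-c_0\ell^2}W).$$

Lemma 1 gives $|X(\lambda)|\ge\ell^{-C}W'$ and $|Y(\lambda)|\ge cN^{-\beta}W''$. Therefore

$$|\sin\Phi|\ge N^{-r-\varepsilon}\quad\Longrightarrow\quad\Lambda\le\ell^CN^{r+\varepsilon}. \tag{5}$$

*Step 3: the phase moves quickly.* We claim that

$$\partial\Phi/\partial\alpha\ge\gamma_j/2. \tag{6}$$

Write $Y=z^{k_{j+1}}Y_0$. Then

$$\frac{\partial\Phi}{\partial\alpha}=k_{j+1}+\operatorname{Re}\Big(\frac{\lambda Y_0'(\lambda)}{Y_0(\lambda)}-\frac{\lambda X'(\lambda)}{X(\lambda)}\Big).$$

By Lemma 1, the last quotient is $O((1+k_j)^{\beta+1})$. Since $k_{j+1}\ge\gamma_j>(\ell+k_j)^{\beta+2}$, it suffices to show that the first quotient is $O(\ell^{\beta+1})$.

Put $\xi_l=\lambda_{j+1+l}$ and $m=n-j-1$. Write $Y_0=\sum_{l=0}^ma_lz^{\kappa_l}$ with $0=\kappa_0<\dots<\kappa_m$. This polynomial vanishes at $\xi_1,\dots,\xi_m$. Its coefficients are minors on these points, so Lemma 1 gives

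$$|a_l/a_{l-1}|\le CN^\beta|\xi_l|^{-(\kappa_l-\kappa_{l-1})}. \tag{7}$$

For a large constant $K'$, let $p\ge1$ be the first index with $\kappa_p-\kappa_{p-1}>K'(\ell+\kappa_{p-1})$. Put $p=m+1$ if there is none. Then $\kappa_{p-1}\le C\ell$. Rescale $Y_0$ so that $\max_{l<p}|a_l|\rho^{\kappa_l}=1$.

Consider the $p$ points $Z=(\xi_{-1},\dots,\xi_{p-2})$. They have modulus at least $\rho$, and strictly less than $|\xi_l|$ for $l\ge p$. On $Z$ we have $|a_{p-1}z^{\kappa_{p-1}}|\le e^{C\kappa_{p-1}}$. So, for $K'$ large, (7) gives

$$|a_lz^{\kappa_l}|\le N^{-2}\qquad(l\ge p,\ z\in Z).$$

Hence the sum of the first $p$ terms of $Y_0$ has modulus at most $|Y_0(\lambda)|+nN^{-2}$ on $Z$.

Solve for these $p$ coefficients by Cramer's rule. The minor complementary to an entry $z^{\kappa_l}$ has modulus at most $n!\,W(Z;\kappa_0,\dots,\kappa_{p-1})\,\rho^{-\kappa_l}$. Lemma 1 now yields

$$1\le C\ell^\beta\big(|Y_0(\lambda)|+nN^{-2}\big).$$

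Thus $|Y_0(\lambda)|\ge c\ell^{-\beta}$, while $|\lambda Y_0'(\lambda)|\le n\kappa_{p-1}+n/N\le C\ell$. This proves (6).

*Step 4: measure.* Fix $k$, an angular $j$, and all coordinates except $\alpha$. Let $E$ be the set of $\alpha$ for which $X(\lambda)Y(\lambda)\ne0$, inequality (6) holds, and $|\sin\Phi|<N^{-r-\varepsilon}$.

For each $\theta$, the condition $\Phi\equiv\theta\pmod\pi$ is the vanishing of a trigonometric polynomial in $\alpha$ of degree less than $N$. This polynomial is nonzero if $E\neq\emptyset$, so there are at most $2N$ solutions. The change of variables formula gives

$$|E|\le4\pi N^{1-r-\varepsilon}/\gamma_j.$$

Sum over $j$ and over all $k$ whose radial gaps are at most $K\ell$. The sum of $1/\gamma_j$ is $O(N^{r-1}\ell^{n+1})$. So the exceptional spectra have measure $O(\ell^{n+1}N^{-\varepsilon})$, which is summable as $N$ runs over the powers of 2.

By Borel–Cantelli and (6), for almost every spectrum the hypothesis of (5) holds for all large such $N$ and all $k$ reaching that step. Since $\max_k\Lambda$ is nondecreasing in $N$ and $\varepsilon$ is arbitrary, the lemma follows. □

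The converse estimate is a construction in which each conjugate pair supplies one base-$N$ digit of a phase.

**Lemma 3.** *For almost every spectrum with $r\ge1$, $\delta_N\le N^{-r+o(1)}$.*

*Proof.* Let $\omega_s=\rho_se^{\mathrm i\alpha_s}$, with $\rho_1<\dots<\rho_r$, represent the conjugate pairs. Let $Z_s$ be the set of eigenvalues of modulus greater than $\rho_s$. Let $\mathcal P_s(D)$ be the set of nonzero real polynomials of degree at most $D$, with at most $|Z_s|+1$ monomials, that vanish on $Z_s$. By (I), such a polynomial has exactly $|Z_s|+1$ monomials and does not vanish at $\omega_s$.

All phases are taken modulo $\pi$. A set is *$\eta$-dense* in an arc if every point of the arc lies within $\eta$ of it. For almost every $\alpha$, the set $\{q\alpha:0\le q\le D\}$ is $D^{-1+o(1)}$-dense in the circle [11, Ch. 2, §3]. We prove by descending induction on $s$ that

$$\Theta_s(D):=\{\arg P(\omega_s):P\in\mathcal P_s(D)\}\ \text{ is }\ D^{-(r-s+1)+o(1)}\text{-dense in the circle}. \tag{8}$$

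For $s=r$, take $P=z^q\prod_{\lambda\in Z_r}(z-\lambda)$.

Assume (8) for some $s\ge2$, and call its density bound $\eta$. Write $\omega=\omega_s$, $\rho=\rho_s$, $\omega'=\omega_{s-1}$ and $m=|Z_s|$. Let $R$ be the monic polynomial whose roots are the real eigenvalues with modulus between $\rho_{s-1}$ and $\rho_s$. Let $w$ be its degree, so that $|Z_{s-1}|=w+m+2$.

*Step 1: a contraction of phases.* For $h>w$, let $\mathcal L$ be the real span of $1,z,\dots,z^w,z^h$. The multiples of $R$ in $\mathcal L$ are spanned by $R$ and $F=z^h-(z^h\bmod R)$. Lagrange interpolation gives

$$\frac{F(z)}{R(z)}=\frac{z^h}{R(z)}-\sum_{R(\tau)=0}\frac{\tau^h}{(z-\tau)R'(\tau)}.$$

Let $\zeta$ and $\zeta'$ be the values of $F/R$ at $\omega$ and $\omega'$. As $h\to\infty$, we have $\zeta\sim\omega^h/R(\omega)$. If $w=0$, then $\zeta'=\omega'^h$. If $w>0$, then $\zeta'\sim\tau^h/((\tau-\omega')R'(\tau))$, where $\tau$ is the root of largest modulus; the constant factor here is nonreal.

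When $\sin2\alpha\ne0$, the number $|\sin(h\alpha+\theta)|$ is small for at most one of any three consecutive $h$. So, given $0<\varepsilon<1$, we can choose $h=O(\log D)$ such that

$$|\operatorname{Im}\zeta|\asymp|\zeta|,\qquad|\operatorname{Im}\zeta'|\asymp|\zeta'|,\qquad\chi:=|\zeta'/\zeta|\asymp D^{-1+\varepsilon}.$$

Since $\zeta$ is nonreal, a nonzero multiple of $R$ in $\mathcal L$ is determined, up to a real factor, by its phase at $\omega$. Consider $F-tR$ for $|\zeta|\le t\le2|\zeta|$. Its phases at $\omega$ and $\omega'$ have $t$-derivatives

$$\frac{\operatorname{Im}\zeta}{|\zeta-t|^2}\qquad\text{and}\qquad\frac{\operatorname{Im}\zeta'}{|\zeta'-t|^2}.$$

Thus the map from the phase at $\omega$ to the phase at $\omega'$ sends an arc of length $\asymp1$ onto an arc $J$ of length $\asymp\chi$, with derivative of modulus $\asymp\chi$.

*Step 2: gluing.* Take $P\in\mathcal P_s(D)$ and $q=KD$, where $K$ is a large integer constant. Call a quantity *negligible* if it is $O(e^{CD-c_0q})$ with $C$ independent of $K$.

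Counting dimensions, there is a nonzero real polynomial $Q=G+z^qH$ that vanishes on $Z_{s-1}$, where $G\in\mathcal L$ and $H$ uses only the monomials of $P$. So $Q\in\mathcal P_{s-1}((K+1)D)$. By (I), $G\ne0$. Normalize its largest coefficient to have modulus 1.

Write $H=aP+H_1$, where $a$ is real and $H_1$ has at most $m$ monomials. On $Z_s$ we have $H_1=-z^{-q}G$. By (I), $z^qH_1$ is therefore negligible at every eigenvalue of modulus at most $\rho$. Hence

$$G(\omega)+a\,\omega^qP(\omega)\quad\text{is negligible}.$$

Applying (I) on $Z_s\cup\{\omega\}$ bounds the coefficients of $aP$ by $e^{CD}\rho^{-q}$. So $z^qH$ is negligible at every eigenvalue of modulus less than $\rho$.

In particular, $G$ is negligible at the roots of $R$. So $G$ differs by negligible coefficients from $\tilde G=G-(G\bmod R)$, which is a multiple of $R$ in $\mathcal L$. Apply (I) on the roots of $R$ together with either conjugate pair. This gives $|\tilde G(\omega)|,|\tilde G(\omega')|\ge e^{-CD}$. For $K$ large we conclude that

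$$\arg\tilde G(\omega)=q\alpha_s+\arg P(\omega)+O(e^{-D}),\qquad\arg Q(\omega')=\arg\tilde G(\omega')+O(e^{-D}).$$

As $P$ varies, the phases $\arg\tilde G(\omega)$ are $2\eta$-dense in the circle. By Step 1, $\Theta_{s-1}((K+1)D)$ is $C\chi\eta$-dense in $J$.

Multiplying $Q$ by $z^{q'}$ adds $q'\alpha_{s-1}$ to its phase. The translates of $J$ by these amounts, for $0\le q'\le D$, cover the circle, because $|J|\asymp D^{-1+\varepsilon}$. So $\Theta_{s-1}((K+2)D)$ is $CD^{-1+\varepsilon}\eta$-dense in the circle. Since $\varepsilon$ is arbitrary, (8) holds for $s-1$.

*Step 3: conclusion.* Now let $R$ be the monic polynomial whose roots are the eigenvalues of modulus less than $\rho_1$, and again take $q=KD$. By (8), we can choose and rescale $P\in\mathcal P_1(D)$ so that

$$|R(\omega_1)+\omega_1^qP(\omega_1)|\le D^{-r+o(1)}.$$

By (I), the coefficients of $P$ are at most $e^{CD}\rho_1^{-q}$. Let $H_1$ use $|Z_1|$ of the monomials of $P$ and satisfy $z^qH_1=-R$ on $Z_1$. It exists and is unique by (I), and uniqueness makes it real.

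The polynomial $Q=R+z^q(P+H_1)$ has at most $n$ monomials, and $Q(0)=R(0)\ne0$. It vanishes on $Z_1$. As in Step 2, it is negligible at the roots of $R$, and its modulus at $\omega_1$ and $\bar\omega_1$ is at most $D^{-r+o(1)}$. Its degree is at most $(K+1)D$. Dividing by $R(0)$ proves the lemma. □

*Proof of Theorem 2.* Almost every $A$ has simple eigenvalues. If $(A,b)$ is controllable, then every coordinate of $g_1$ in an eigenbasis is nonzero. General position therefore follows from Lemma 1. Moreover,

$$\|P(A^{-1})g_1\|\asymp\max_i|P(\lambda_i)|$$

uniformly in $P$. Since $g_{k+1}=A^{-k}g_1$, this gives $d_N\asymp\delta_N$. Now apply Theorem 1 and Lemmas 2 and 3. □

**Corollary 1.** *For almost every $A$, and every $b$ with $(A,b)$ controllable, the following statements hold.*

*(a) A Lipschitz minimum-time feedback on $\mathcal C_\infty$ exists if and only if all eigenvalues of $A$ are real.*

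*(b) Suppose that all eigenvalues of $A$ lie outside the closed unit disc. As $h\to0$, the modulus of continuity of $\mu^\circ$ on $\mathcal C_\infty$ is $h(\log\frac1h)^{r+o(1)}$. That of any minimum-time feedback on $\mathcal C_\infty$ is at least $h(\log\frac1h)^{r-o(1)}$.*

*Proof.* Part (a) follows from Theorems 1 and 2.

For (b), truncating the representation $\sum u_k(x)g_k$ after $N\ge n$ terms does not change $\mu^\circ$, and it moves $x$ by at most $Ce^{-cN}$. So $\|x-x'\|\le h$ implies

$$|\mu^\circ(x)-\mu^\circ(x')|\le\Gamma_N\,(h+2Ce^{-cN}).$$

Taking $N$ to be a large multiple of $\log\frac1h$ gives the upper bound.

Conversely, (I) shows that the numbers $t_k$ in (4) are at most $e^{CN}$ in modulus. If $N$ is a small multiple of $\log\frac1h$, then $\epsilon=h/d_N$ is admissible in (4). This gives two states at distance $h$ whose inputs must differ by $h\Gamma_N$. □

**Remark 2.** A matrix with independent standard Gaussian entries has a real spectrum with probability $2^{-n(n-1)/4}$ [7]. For fixed $b\neq0$, this is therefore exactly the probability that a Lipschitz minimum-time feedback exists on $\mathcal C_\infty$.

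Integrator chains lie in a null set, so Theorem 2 does not cover them. The next result does, along with every controllable sampled plant whose continuous-time poles are real.

**Proposition 1.** *If $(A,b)$ is controllable and all eigenvalues of $A$ are real and positive, then (1) is in general position and $\sup_N\Gamma_N<\infty$.*

*Proof.* For a functional $p\neq0$, the sequence $p(g_k)$ is the restriction to $\mathbb Z$ of a nonzero real exponential polynomial of order at most $n$. By Rolle's theorem, it has at most $n-1$ real zeros, counted with multiplicity. This gives general position. It also shows that $\nu_S(g_j)>0$ for $j\le1$.

Suppose that $k\in S$ and $k-1\notin S\cup\{1\}$. Let $\tilde S$ be $S$ with $k$ replaced by $k-1$, and let $i$ be the number of elements of $S$ below $k$. The difference $\nu_{\tilde S}-\nu_S$ has sign $(-1)^{i+1}$ at $g_k$. Its zeros are simple, they form the set $\{1\}\cup(S\setminus\{k\})$, and $i+1$ of them lie below $k$. So the difference is positive at $g_j$ for $j\le0$.

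Repeating this move leads to $S_0=\{2,\dots,n\}$. Hence $0<\nu_S(g_j)\le\nu_{S_0}(g_j)$ on the basis $g_0,\dots,g_{1-n}$. The norms $\|\nu_S\|$ are therefore bounded, and Theorem 1 applies. □

## 4 Examples

### 4.1 A double integrator and an oscillator

For the double integrator of [2], with sampling time $T_e$, we have $g_k=(kT_e^2,-T_e)^\top$. Thus

$$\operatorname{dist}(g_1,\mathbb Rg_k)=\frac{(k-1)T_e^2}{\sqrt{1+k^2T_e^2}},$$

which increases with $k$. So $\Gamma_N=\sqrt{1+4T_e^2}/T_e^2$ for all $N\ge2$. This is the gain of the unconstrained deadbeat law, so the input bound costs no extra gain.

Now let $A$ be $a>0$ times the planar rotation by $\alpha$, with $\alpha/\pi$ irrational, and let $\|b\|=1$. Theorem 1 and Dirichlet's approximation theorem give

$$\Gamma_N=\frac{a}{\min_{1\le q<N}|\sin q\alpha|}\ge\frac{aN}{\pi}.$$

The gain is unbounded even for a heavily damped plant. If $\alpha/\pi$ is a Liouville number, $\Gamma_N$ exceeds every power of $N$ along a subsequence. So an exceptional set is necessary in Theorem 2.

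### 4.2 A multi-input system

With a curved input set, Lipschitz continuity can fail already at horizon two. The second example of [2] has three states, two inputs, and the unit disc $\mathcal U$ as its input set. Its matrix $A$ is invertible. The range of its input matrix $B$ is spanned by the first and third coordinate vectors, and is not $A$-invariant because $A_{21}\ne0$.

Put $G_k=-A^{-k}B$, and let $p$ be a unit normal to the range of $G_2$. Then $G_1^\top p\ne0$. Let $v=G_1^\top p/\|G_1^\top p\|$. The flat ellipse $G_1v+G_2\mathcal U$ maximizes $p^\top x$ over the two-step set, so every minimum-time feedback equals $v$ on it.

Let $v_\theta$ be $v$ rotated by a small angle $\theta$. At the one-step state $G_1v_\theta$, the feedback must equal $v_\theta$. This state lies at distance $\|G_1^\top p\|(1-\cos\theta)$ from the ellipse. Hence no minimum-time feedback for this system is Hölder continuous on the two-step set with an exponent greater than $1/2$.

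## 5 Conclusion

For single-input systems in general position, the least gain of a minimum-time feedback is the reciprocal of an explicit distance. For almost every such system, it grows as a power of the horizon whose exponent is the number of oscillatory modes. The freedom to choose among time-optimal controls cannot lower this rate.

The results leave open the factor $N^{o(1)}$ and the case of several inputs constrained to a box. It would also be useful to know how much gain is saved by allowing the state to arrive a fixed number of steps late.

## References

[1] M. Athans and P. L. Falb. *Optimal Control*. McGraw-Hill, 1966.

[2] L. Bako, D. Chen and S. Lecoeuche. A numerical solution to the minimum-time control problem for linear discrete-time systems. arXiv:1109.3772, 2011.

[3] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

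[4] O. Dalin, A. Ovseevich and M. Margaliot. An application of the mean motion problem to time-optimal control. arXiv:2502.13523, 2025.

[5] M. Schulze Darup, M. Jost, G. Pannocchia and M. Mönnigmann. On the maximal controller gain in linear MPC. In *IFAC World Congress*, 2017.

[6] C. A. Desoer and J. Wing. The minimal time regulator problem for linear sampled-data systems: general theory. *J. Franklin Inst.*, 272:208–228, 1961.

[7] A. Edelman. The probability that a random real Gaussian matrix has $k$ real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 60:203–232, 1997.

[8] F. Fabiani and P. J. Goulart. Reliably-stabilizing piecewise-affine neural network controllers. arXiv:2111.07183, 2021.

[9] Z. Gao. On discrete time optimal control: a closed-form solution. In *American Control Conference*, 2004.

[10] S. S. Keerthi and E. G. Gilbert. Computation of minimum-time feedback control laws for discrete-time systems with state-control constraints. *IEEE Trans. Automat. Control*, 32:432–435, 1987.

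[11] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[12] X. Li, K. Liu and K. You. APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862, 2026.

[13] W.-S. Lin. Time-optimal control strategy for saturating linear discrete systems. *Int. J. Control*, 43:1343–1351, 1986.
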